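# Least-square based docking under Gaussian range noise: optimal rate and sharp high-dimensional constant

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider a speed-limited discrete-time integrator in $\mathbb R^n$, $n\ge2$, that must reach a static source using exact odometry and one distance reading per step. For exact readings, Nguyen and Xie proved that a recursive least-square loop is bounded. Under explicit conditions on the gains and the dither, we show that this loop converges at rate $k^{-1/2}$ and no faster. We then propose a least-square loop for i.i.d. zero-mean range noise with a known variance bound $\nu^2$ and a finite fourth moment. It converges almost surely from every initial position, with mean-square distance at most $(\bar\kappa_n+o(1))n^2\nu^2/k$, where $\bar\kappa_n<6.51$. For Gaussian noise, this order is minimax optimal in $k$, $n$ and $\nu$. The best possible constant exceeds the Cramér–Rao value $1$ in every dimension $n\ge2$ and equals $4+O(n^{-1/2})$, as does $\bar\kappa_n$.

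## I. INTRODUCTION

An agent that senses only its distance to a source has to move in order to learn where the source is. If it must also settle at the source, that motion has to die out. This paper quantifies the accuracy that can be achieved under these conflicting demands.

Dandach et al. [2] gave an adaptive localization law for a persistently moving agent. Fidan et al. [3] obtained convergence to the source in continuous time, using a dither whose amplitude shrinks with the distance. Nguyen and Xie [1] treated discrete time and input saturation with a least-square estimator. Their main result [1, Theorem 2] is boundedness of the relative position, and they left convergence open.

The closest later result is [4, Theorem IV.1]. It proves convergence for a gradient estimator and exact readings by LaSalle's principle, without a rate. This approach was extended to relative docking and formations in [5], [6], and [5] also examines stability under range noise.

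Noisy readings have been studied under other objectives. Efficient localization from fixed sensors is treated in [7], and source seeking by stochastic approximation in [8]. Convex bandit methods [9] bound the time-averaged distance by $n^{3/2}k^{-1/2}$ for large $k$, up to logarithms, but impose no speed limit.

Two questions are, to our knowledge, unanswered. The first is how fast the existing loops converge. The second is how fast the agent's own position can converge, under any controller, when the readings are noisy. For a static source and exact odometry we prove the following.

- The loop of [1] is bounded without any condition on the control gain. Under explicit gain and dither conditions its rate is exactly $k^{-1/2}$ (Theorem 1).
- A new loop attains the root-mean-square rate $n\nu/\sqrt k$ under the noise of Assumption II.1, after a transient of minimal length to first order (Theorem 2).
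- For Gaussian noise, no controller improves its worst-case asymptotic root-mean-square distance by more than a factor $2.56$, and the factor tends to $1$ as $n\to\infty$. In that limit, the optimal mean-square error of docking is exactly four times that of localization alone (Theorem 3).

Section II describes the model and both loops. Section III proves stability and convergence. Section IV proves the lower bounds, and Section V concludes.

## II. PROPOSED SYSTEM

### A. Dynamics and measurement model

The agent's position $p_k\in\mathbb R^n$, $n\ge2$, is known to it and obeys

$$p_{k+1}=p_k+\tau s_ku_k,\qquad s_k=\frac{v_M}{\max\{v_M,\|u_k\|\}}.\tag{1}$$

Thus a step has length at most $h=\tau v_M$. The source $q$ is fixed and unknown. Put $\bar p_k=p_k-q$ and $d_k=\|\bar p_k\|$. The reading at time $k$ is

$$y_k=d_k+\xi_k.$$

A *controller* is a measurable rule that chooses $u_k$ from $y_0,\dots,y_k$ and, possibly, an independent random seed.

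**Assumption II.1.** The $\xi_k$ are i.i.d., with $\mathbb E\xi_k=0$, $\mathbb E\xi_k^2\le\nu^2$ and $\mathbb E\xi_k^4<\infty$. The number $\nu>0$ is known.

### B. Baseline loop

The loop of [1] assumes $\xi_k=0$. With $\phi_k=p_k-p_{k-1}$, it is

$$\begin{aligned}
\varepsilon_k&=\tfrac12\left(\|p_k\|^2-\|p_{k-1}\|^2-d_k^2+d_{k-1}^2\right)-\phi_k^\top\hat q_{k-1},\\
\Gamma_k'&=(\Gamma_{k-1}^{-1}+\phi_k\phi_k^\top)^{-1},\qquad
\Gamma_k=\begin{cases}\Gamma_0,&\lambda_{\min}(\Gamma'_k)<\gamma_2,\\ \Gamma_k',&\text{otherwise},\end{cases}\\
\hat q_k&=\hat q_{k-1}+\Gamma_k\phi_k\varepsilon_k,\qquad
u_k=-\beta(p_k-\hat q_k)+f(d_k)\sigma_k.
\end{aligned}\tag{2}$$

Here $0<\Gamma_0\le\gamma_1I$, $\gamma_2>0$, $\beta>0$ and $\|\sigma_k\|\le\sigma_M$.

**Assumption II.2.** For some $c_f>0$, we have $c_f\min\{d,1\}\le f(d)\le d$ for all $d\ge0$. The sequence $\sigma_k$ has period $N$, and over a period it sums to zero and spans $\mathbb R^n$.

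The exponential $f$ and the sinusoidal $\sigma_k$ with $N=18$ used in [1] satisfy this assumption.

### C. Estimator

The new loop averages readings before squaring them. Let $v_0,\dots,v_n$ be the unit vertices of a regular simplex, so that

$$\sum_iv_i=0,\qquad \sum_iv_iv_i^\top=\frac{n+1}{n}I.\tag{3}$$

**Definition II.1.** In a *survey* with center $c$, radius $r$ and size $m$, the agent visits the points $c+rv_i$ in turn. It stays at each for $m$ further steps and averages those $m$ readings to obtain $\bar y_i$. The output is

$$z=c-\frac{n}{2(n+1)r}\sum_{i=0}^n\bar y_i^{\,2}v_i.\tag{4}$$

By (3), this is the least-square fit of $\bar y_i^{\,2}\approx a+2rv_i^\top(c-z)$ with a free intercept $a$. Linear regression on squared distances is also the basis of [1], [2]. Define

$$\delta=\sqrt{\frac{n+1}{8n^2}},\qquad \rho=1+\sqrt{1+4\delta},\qquad \bar\kappa_n=2\rho(1+\delta),\tag{5}$$

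and, for $j\ge0$,

$$K_j=\frac{n+1}{\delta}(1+\delta)^j,\quad m_j=\lceil(1+\delta)^j\rceil,\quad r_j=n\nu\sqrt{\rho/K_j},\quad R_j=h\sqrt{m_j}.$$

Starting from an estimate $c_0$, cycle $j$ performs the survey $(c_j,r_j,m_j)$, obtains $z_j$, and makes the recursive least-square update

$$c_{j+1}=\mathop{\rm argmin}_{\|x-c_0\|\le R_j}\left\{K_j\|x-c_j\|^2+(K_{j+1}-K_j)\|x-z_j\|^2\right\}.\tag{6}$$

Equivalently, $c_{j+1}$ is the projection of $(c_j+\delta z_j)/(1+\delta)$ onto the ball in (6).

### D. Control law

The agent travels between waypoints at constant velocity, in a prescribed number of steps. We call each such trip a *leg*. Readings taken during legs are discarded.

*Acquisition.* Put $Y=\max\{y_0,h\}$ and $m_*=\lceil(Y/h)^{2/3}\rceil$. Perform the survey $(p_0,hm_*,m_*)$ with legs of $2m_*$ steps. Let $c_0$ be the projection of its output onto the ball $\|x-p_0\|\le Y$. Travel to $c_0$ in $\lceil Y/h\rceil+m_*$ steps. This phase ends at time

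$$T=\lceil Y/h\rceil+(3n+4)m_*.\tag{7}$$

*Refinement.* Run cycles $j=0,1,\dots$, using legs of $\ell_j=\lceil2(R_j+r_0)/h\rceil$ steps in cycle $j$.

All waypoints of cycles $0,\dots,j$ lie within $R_j+r_0$ of $c_0$. Hence every step of either phase has length at most $h$, as (1) requires.

## III. STABILITY AND CONVERGENCE

### A. The baseline loop

Write $\tilde q_k=\hat q_k-q$. In this subsection, $C$ denotes positive constants that do not depend on $k$.

**Theorem 1.** *Consider (1), (2) with exact readings and $\gamma_1h^2<2$.*

i. *If $f$ is bounded, then $\tilde q_k$ and $\bar p_k$ are bounded, for every $\beta>0$ and every $\sigma_M$.*

ii. *If Assumption II.2 holds and $\sigma_M<\beta<2/\tau-\sigma_M$, then $d_k+\|\tilde q_k\|\le Ck^{-1/2}$ for $k\ge1$.*

iii. *If, in addition to the hypotheses of ii, $\gamma_1h^2<1$ and $\hat q_0\ne q$, then $d_k+d_{k+1}\ge C^{-1}k^{-1/2}$ for $k\ge1$.*

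*Proof.* We start from the Lyapunov function $V_k=\tilde q_k^\top\Gamma_k^{-1}\tilde q_k$ of [1]. We have $\min\{\gamma_2,\lambda_{\min}(\Gamma_0)\}I\le\Gamma_k\le\Gamma_0$ and

$$\varepsilon_k=-\phi_k^\top\tilde q_{k-1},\qquad \tilde q_k=(I-\Gamma_k\phi_k\phi_k^\top)\tilde q_{k-1}.\tag{8}$$

Without a reset, $V_{k-1}-V_k=\varepsilon_k^2/(1+\phi_k^\top\Gamma_{k-1}\phi_k)$. With a reset, $V_{k-1}-V_k\ge(2-\gamma_1h^2)\varepsilon_k^2$. Therefore

$$V_k\le V_{k-1}-\varepsilon_k^2/C,\tag{9}$$

and $\tilde q_k$ is bounded.

i. Here $u_k=-\beta\bar p_k+O(1)$. When $d_k$ is large enough, the input saturates and $\phi_{k+1}^\top\bar p_k\le-hd_k/2$. Then $d_{k+1}^2\le d_k^2-hd_k+h^2\le d_k^2$. Since $d_{k+1}\le d_k+h$ always, $d_k$ is bounded.

ii. The gain condition says that $\theta=|1-\tau\beta|+\tau\sigma_M<1$. From

$$\bar p_{k+1}=(1-s_k)\bar p_k+s_k\left[(1-\tau\beta)\bar p_k+\tau f(d_k)\sigma_k\right]+s_k\tau\beta\tilde q_k\tag{10}$$

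we get $d_{k+1}\le(1-s_k(1-\theta))d_k+s_k\tau\beta\|\tilde q_k\|$. By induction,

$$d_k\le\max\left\{d_0,\ \frac{\tau\beta}{1-\theta}\sup_i\|\tilde q_i\|\right\}.$$

So $u_k$ is bounded, $\inf_k s_k>0$, and for some $\bar\theta\in(0,1)$,

$$d_{k+1}\le\bar\theta d_k+\tau\beta\|\tilde q_k\|.\tag{11}$$

The next step is a quantitative version of the invariance argument in [4]. Fix $k$ with $\tilde q_k\neq0$ and put

$$z=\frac{\tilde q_k}{\|\tilde q_k\|},\qquad \omega=\frac1{\|\tilde q_k\|}\Big(\sum_{i=k+1}^{k+N}\varepsilon_i^2\Big)^{1/2}.$$

Let $k\le i<k+N$. The update law gives $\|\tilde q_i-\tilde q_k\|\le C\omega\|\tilde q_k\|$, and then (8) gives $|z^\top\phi_{i+1}|\le C\omega$. Consequently $|z^\top u_i|\le C\omega$ and $|z^\top(\bar p_i-\bar p_k)|\le C\omega$. With $a=\beta z^\top(\bar p_k-\tilde q_k)$, the control law yields

$$|f(d_i)\,z^\top\sigma_i-a|\le C\omega.$$

Some index in the period has $z^\top\sigma_i\le0$, so $a\le C\omega$. By Assumption II.2 and compactness of the unit sphere, another index has $z^\top\sigma_i\ge\varsigma$, where $\varsigma>0$ does not depend on $z$. For that index, $0\le\varsigma f(d_i)\le a+C\omega$. Hence $|a|\le C\omega$ and, since the distances are bounded, $d_i\le C\omega$. It follows that

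$$\|\tilde q_k\|=z^\top\bar p_k-a/\beta\le d_i+C\omega\le C\omega.$$

Thus $\sum_{i=k+1}^{k+N}\varepsilon_i^2\ge\|\tilde q_k\|^4/C$, and (9) gives $V_{k+N}\le V_k-V_k^2/C$. Either $V_k$ is eventually zero, or $1/V_{k+N}\ge1/V_k+1/C$ for all $k$. In both cases $V_k\le C/k$, and (11) completes the proof of ii.

iii. By (8),

$$\|\tilde q_{k+1}\|\ge(1-\gamma_1\|\phi_{k+1}\|^2)\|\tilde q_k\|>0.\tag{12}$$

Since $\phi_k\to0$, dividing (11) by (12) shows that $d_k/\|\tilde q_k\|$ is bounded. Hence $\|\phi_{k+1}\|\le C\|\tilde q_k\|$, and (12) gives $\|\tilde q_{k+1}\|^{-2}\le\|\tilde q_k\|^{-2}+C$. So $\|\tilde q_k\|\ge C^{-1}k^{-1/2}$. Finally, (10) gives $s_k\tau\beta\|\tilde q_k\|\le d_k+d_{k+1}$. ∎

**Remark 1.** Item i contains [1, Theorem 2], and item ii proves the convergence left open there. If $\gamma_2>\lambda_{\min}(\Gamma_0)$, every step is a reset and (2) becomes the gradient loop of [4]. Under Assumption II.2, Theorem 1 therefore also gives the rate of that loop, and widens its gain range $\sigma_M<\beta<1/\tau$.

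### B. The proposed loop

In this subsection Assumption II.1 is in force. The constants $C$ depend only on $n$, $h$, $\nu$ and the noise law, and not on $q$ or $p_0$.

**Lemma 1.** *Conditionally on the history before a survey, its output satisfies $\mathbb Ez=q$ and*

$$\mathbb E\|z-q\|^2\le\left(1+\frac C{\sqrt m}\right)\frac{n^2\nu^2}{(n+1)mr^2}\left(\|c-q\|^2+r^2+\frac{\nu^2}{2m}\right).$$

*Proof.* The distance $l_i$ from $c+rv_i$ to $q$ satisfies

$$l_i^2=\|c-q\|^2+r^2+2rv_i^\top(c-q).$$

Since $\mathbb E\bar y_i^{\,2}=l_i^2+\mathbb E\xi^2/m$, identities (3) give $\mathbb Ez=q$. Moreover,

$$\begin{aligned}\operatorname{Var}\bar y_i^{\,2}&=\frac{4l_i^2\mathbb E\xi^2}{m}+\frac{4l_i\mathbb E\xi^3+2(\mathbb E\xi^2)^2}{m^2}+\frac{\mathbb E\xi^4-3(\mathbb E\xi^2)^2}{m^3}\\
&\le\left(1+\frac C{\sqrt m}\right)\frac{4\nu^2}{m}\left(l_i^2+\frac{\nu^2}{2m}\right),\end{aligned}$$

where we used $2l_i\le\sqrt m\,(l_i^2+1/m)$. The $\bar y_i$ are independent and $\sum_il_i^2=(n+1)(\|c-q\|^2+r^2)$. Summing the variances in (4) proves the claim. ∎

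**Theorem 2.** *Under Assumption II.1, the loop of Sections II-C and II-D has the following properties, for every speed limit and all $p_0$ and $q$.*

i. $\mathbb ET\le d_0/h+C(1+d_0^{2/3})$ *and* $\mathbb E\sup_{k\ge T}d_k^2\le C$.

ii. *Almost surely, $c_j\to q$ and $p_k\to q$.*

iii. *For every bounded set $B$,*

$$\limsup_{k\to\infty}\ k\sup_{q\in B}\mathbb E_q\,d_k^2\le\bar\kappa_n\,n^2\nu^2.$$

*Proof.* Put $e_j=c_j-q$ and $L=\|e_0\|$. We first bound these errors.

Note that $Y\le d_0+h+|\xi_0|$ and $d_0\le Y+|\xi_0|$. Since $m_*^3\ge(Y/h)^2$ and $Y\ge h$, Lemma 1 gives, for the acquisition survey,

$$\mathbb E[\|z-q\|^2\mid y_0]\le C(1+d_0^2/Y^2)\le C(1+\xi_0^2).$$

Projection is nonexpansive, and $q$ lies within $|\xi_0|$ of the ball onto which we project. So $L\le\|z-q\|+|\xi_0|$. Also $L\le Y+d_0$. Therefore

$$\mathbb EL^2\le C,\qquad L\le2d_0+h+|\xi_0|.\tag{13}$$

Let $\mathbb E'$ denote expectation given the history up to time $T$. As $T$ depends only on $y_0$, the later noise is i.i.d. and independent of that history. Let $J$ be the first index with $R_J\ge2L$. Then $K_J\le C(1+L^2)$, and the constraint in (6) gives $\|e_j\|\le3L$ for $j\le J$.

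For $j\ge J$ the ball in (6) contains $q$. Hence $\|e_{j+1}\|\le\|w_j\|$, where

$$w_j=\frac{e_j+\delta(z_j-q)}{1+\delta}.$$

Set $a_j=K_j\mathbb E'\|e_j\|^2/(n\nu)^2$ and $\epsilon_j=Cm_j^{-1/2}$. We have $(n+1)m_j\ge\delta K_j$, and so $K_j/(2n^2m_j)\le4\delta$ by (5). Lemma 1 gives

$$\begin{aligned}a_{j+1}\le\frac{K_{j+1}\mathbb E'\|w_j\|^2}{n^2\nu^2}
&\le\frac{1+\epsilon_j}{1+\delta}\left[a_j+\frac\delta\rho(a_j+\rho+4\delta)\right]\\
&=(1+\epsilon_j)\left[\lambda a_j+(1-\lambda)\rho\right].\end{aligned}\tag{14}$$

Here $\lambda=(1+\delta/\rho)/(1+\delta)<1$, and we used $\rho+4\delta=\rho(\rho-1)$. Since $\sum_j\epsilon_j<\infty$,

$$\sup_{j\ge J}a_j\le C(1+a_J),\qquad \sup_{j\ge0}a_j\le C(1+L^4),\qquad \limsup_{j\to\infty}a_j\le\rho.\tag{15}$$

The last bound is uniform when $L$ is bounded.

i. The bound on $\mathbb ET$ follows from (7). By (15) and the geometric growth of $K_j$,

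$$\sum_{j\ge J}\mathbb E'\|e_j\|^2\le C(1+a_J)/K_J\le C(1+L^2).\tag{16}$$

After time $T$ the agent stays on segments between waypoints, so $\sup_{k\ge T}d_k\le r_0+\sup_j\|e_j\|$. Combine this with (16), (13) and $\|e_j\|\le3L$ for $j\le J$.

ii. By (16), $e_j\to0$ almost surely. Since $r_j\to0$, the waypoints and the segments between them converge to $q$.

iii. We first show that the bias is negligible. For $j\ge J$, the projection in (6) acts only if $\|w_j\|>R_j/2$, and it moves the point by at most $\|w_j\|$. Thus

$$\|\mathbb E'e_{j+1}\|\le\frac{\|\mathbb E'e_j\|}{1+\delta}+\frac{2\,\mathbb E'\|w_j\|^2}{R_j}.$$

By (14) and (15), the numbers $b_j=\sqrt{K_j}\|\mathbb E'e_j\|$ satisfy

$$b_{j+1}\le b_j/\sqrt{1+\delta}+C(1+L^4)/K_j.$$

Hence $b_j\to0$, and the waypoints obey

$$\mathbb E'\|e_j+r_jv_i\|^2\le(2\rho+o(1))\,n^2\nu^2/K_j,\tag{17}$$

uniformly for bounded $L$. For all $j$ and $L$, the left side is at most $C(1+L^4)/K_j$.

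Cycle $j$ occupies the times $T+t$ with $t_j<t\le t_{j+1}$, where $t_j=(n+1)\sum_{i<j}(m_i+\ell_i)$. These numbers are deterministic, and $t_j/K_j\to1$ because $\ell_j=O(\sqrt{m_j})$. At each such time, the position is a convex combination of two consecutive waypoints, with deterministic weights.

On the first leg of cycle $j$, we have $t\le(1+\delta+o(1))K_{j-1}$, and the waypoints belong to cycles $j-1$ and $j$. During the rest of the cycle, $t\le(1+\delta+o(1))K_j$, and both belong to cycle $j$. Convexity and (17) give

$$t\,\mathbb E'd_{T+t}^2\le(\bar\kappa_n+o(1))\,n^2\nu^2\qquad(t\to\infty),\tag{18}$$

uniformly for bounded $L$. For all $t$ and $L$, the left side is at most $C(1+L^4)$.

It remains to remove the conditioning. For $q\in B$, both $T$ and $L$ are at most $C_B(1+|\xi_0|)$, by (7) and (13), where $C_B$ may also depend on $B$ and $p_0$. If $T\le k/2$, then $k\mathbb E'd_k^2\le C(1+L^4)$. If $T>k/2$, then $kd_k^2\le k(d_0+hk)^2\le C_BT^3$. In both cases

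$$k\mathbb E'd_k^2\le C_B(1+\xi_0^4),$$

which is integrable. Use this bound on $\{|\xi_0|>M\}$ and (18) on $\{|\xi_0|\le M\}$. Letting $k\to\infty$ and then $M\to\infty$ proves iii. ∎

**Remark 2.** Any controller needs at least $(d_0-R)/h$ steps to come within distance $R$ of the source. The transient in item i is therefore minimal to first order as $d_0\to\infty$. The controller needs no prior bound on $q$.

## IV. OPTIMALITY

In this section the $\xi_k$ are i.i.d. $\mathcal N(0,\nu^2)$. Fix $p_0$, $h$ and a closed ball $B$ of positive radius, and define

$$\kappa_n=\inf_{\text{controllers}}\ \limsup_{k\to\infty}\ \frac{k}{n^2\nu^2}\sup_{q\in B}\mathbb E_q\,d_k^2.$$

### A. A tangential Hardy inequality

The classical Hardy inequality [10] states that, for $n\ge3$, $\chi\in H^1(\mathbb R^n)$ and $c\in\mathbb R^n$,

$$(n-2)^2\int\frac{\chi^2}{\|x-c\|^2}\,dx\le4\int\|\nabla\chi\|^2\,dx.\tag{19}$$

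We also need a variant that involves only directions tangent to the spheres around an affine subspace.

**Lemma 2.** *Let $1\le b\le n-2$, and let $A$ be an affine subspace of dimension $b-1$. For $x\notin A$, let $Q(x)$ be the orthogonal projector onto the $b$-dimensional span of $\{a-x:a\in A\}$, and put $P=I-Q$. Then every $\chi\in H^2(\mathbb R^n)$ satisfies*

$$2\int\operatorname{tr}\!\left[P\left(\nabla\chi\nabla\chi^\top-\chi\nabla^2\chi\right)\right]dx\ge(n-b)(n-b-1)\int\frac{\chi^2}{\operatorname{dist}(x,A)^2}\,dx.$$

*Proof.* The left side is continuous on $H^2$. By density and Fatou's lemma, we may assume that $\chi\in C_c^\infty$.

Write $x=a+s\omega$, where $a\in A$, $s>0$, and $\omega$ lies in the unit sphere $S^{n-b}$ of the normal space of $A$. Then $dx=s^{n-b}\,ds\,d\omega\,da$, and $P$ projects onto the tangent space of that sphere. Hence

$$\operatorname{tr}(P\nabla^2\chi)=s^{-2}\Delta_\omega\chi+(n-b)s^{-1}\partial_s\chi.$$

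Both $\|P\nabla\chi\|^2$ and $-\int\chi\Delta_\omega\chi\,d\omega$ are nonnegative. For fixed $a$ and $\omega$, the remaining term is

$$-(n-b)\int_0^\infty\partial_s(\chi^2)\,s^{n-b-1}ds=(n-b)(n-b-1)\int_0^\infty\chi^2s^{n-b-2}ds.$$

Integrating over $a$ and $\omega$ proves the lemma. ∎

### B. The price of docking

**Theorem 3.** *For Gaussian noise and any $p_0$, $h$, $\nu$ and $B$, the following hold.*

i. *For every $n\ge2$, $\ 1<\kappa_n\le\bar\kappa_n$.*

ii. *For every integer $b$ with $2\le b\le n-2$,*

$$\kappa_n\ge4\,\frac{b-1}{b+1}\,\frac{(n-b)(n-b-1)}{n^2}\left(1+\frac{\sqrt b}{n-2}\right)^{-2}.$$

iii. *Both $\kappa_n$ and $\bar\kappa_n$ equal $4+O(n^{-1/2})$, with absolute implied constants.*

*Proof.* Rescale lengths so that $\nu=1$. Draw $q$ from a density $\psi^2$, where $\psi\in C_c^\infty$ is supported in $B$, and put $I_0=4\int\|\nabla\psi\|^2$. Expectations now include this draw. Fix a controller, and put

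$$D_k=\mathbb Ed_k^2,\qquad \kappa=\limsup_{k\to\infty}kD_k/n^2.$$

It suffices to bound $\kappa$ from below, and we may assume that it is finite.

Let $\mathcal F_k$ be generated by the seed and $y_0,\dots,y_{k-1}$, so that $p_k$ is $\mathcal F_k$-measurable. The density of $q$ given $\mathcal F_k$ is $\chi_k^2$, where

$$\chi_k(x)\propto\psi(x)\exp\Big(-\tfrac14\sum_{j<k}(y_j-\|p_j-x\|)^2\Big).$$

This function is Lipschitz and compactly supported. It is smooth away from the points $p_j$, with second derivatives of size $O(1+\sum_j\|x-p_j\|^{-1})$. So $\chi_k\in H^2$ when $n\ge3$.

Let $g_j=\bar p_j/d_j$, which is defined almost surely. The gradient and the negative Hessian of $\log\chi_k^2$ at $q$ are

$$S_k=S_0-\sum_{j<k}\xi_jg_j,\qquad H_k=H_0+\sum_{j<k}\Big[g_jg_j^\top-\frac{\xi_j}{d_j}(I-g_jg_j^\top)\Big].\tag{20}$$

We have $\mathbb E\|H_0\|<\infty$, because $\psi^2H_0=2(\nabla\psi\nabla\psi^\top-\psi\nabla^2\psi)$. Since $\xi_j$ is independent of $(q,\mathcal F_j)$, we also have $\mathbb E\|S_k\|^2=I_0+k$.

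i. The upper bound is Theorem 2. For a smooth vector field $F$, integration by parts gives

$$\mathbb E[S_k^\top F(\bar p_k)]=\mathbb E[(\operatorname{div}F)(\bar p_k)].\tag{21}$$

With $F(x)=x$, the Cauchy–Schwarz inequality yields the van Trees bound [11]

$$D_k\ge n^2/(I_0+k).\tag{22}$$

Thus $\kappa\ge1$. To exclude $\kappa_n=1$, put $M_k=S_k-S_0$. By (21) and $D_k\to0$, we have $\mathbb E[M_k^\top\bar p_k]\to n$. Hence

$$\mathbb E(g_k^\top M_k)^2\ge(n^2-o(1))/D_k\ge(1/\kappa-o(1))k.$$

Expanding $M_{k+1}=M_k-\xi_kg_k$ gives

$$\mathbb E\|M_{k+1}\|^4=\mathbb E\|M_k\|^4+2k+4\,\mathbb E(g_k^\top M_k)^2+3.$$

So $Z_k=M_k/\sqrt k$ and $X_k=\sqrt k\,\bar p_k/n$ satisfy

$$\mathbb E\|Z_k\|^2=1,\quad \liminf_k\mathbb E\|Z_k\|^4\ge1+2/\kappa,\quad \limsup_k\mathbb E\|X_k-Z_k\|^2\le\kappa-1.$$

Each coordinate of $Z_k$ has moment generating function at most $e^{s^2/2}$. All moments of $Z_k$ are therefore bounded, uniformly in $k$ and in the controller.

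Suppose that $\kappa_n=1$. Choose controllers with $\kappa\to1$, and a sufficiently late time for each. Along a subsequence, $(X_k,Z_k)$ converges in law to a pair $(Z,Z)$ with $\mathbb E\|Z\|^2=1$ and $\mathbb E\|Z\|^4\ge3$.

Applying (21) to $x\mapsto F(\sqrt k\,x/n)$ and passing to the limit gives

$$n\,\mathbb E[Z^\top F(Z)]=\mathbb E[(\operatorname{div}F)(Z)]$$

for all smooth compactly supported $F$. By a cutoff, this also holds for $F(x)=\|x\|^2x$. Then $\mathbb E\|Z\|^4=1+2/n<3$, a contradiction.

ii. We will show that an agent near the source spends a definite share of its information on a few directions. Lemma 2 lets us discard that share.

Let $\bar q_t$ be the posterior spatial median, that is, the minimizer of $c\mapsto\mathbb E[\|c-q\|\mid\mathcal F_t]$. Since the posterior has a density, this function is strictly convex and differentiable. Thus $\bar q_t\in B$ is unique and $\mathcal F_t$-measurable, and the unit vector $\zeta_t=(\bar q_t-q)/\|\bar q_t-q\|$ satisfies $\mathbb E[\zeta_t\mid\mathcal F_t]=0$.

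Put $\mu_t=\mathbb E\|\bar q_t-q\|$. For $j\le t$, the vector $p_j-\bar q_t$ is $\mathcal F_t$-measurable, so $\mathbb E[d_jg_j^\top\zeta_t]=\mu_t$. By Cauchy–Schwarz,

$$\mathbb E(g_j^\top\zeta_t)^2\ge\mu_t^2/D_j\qquad(j\le t).\tag{23}$$

In particular $\mu_t^2\le D_t$. Applying (19) to $\chi_t$, with Jensen's inequality for the second bound, gives

$$\mathbb Ed_t^{-2}\le\frac{I_0+t}{(n-2)^2},\qquad \mu_t^{-2}\le\frac{I_0+t}{(n-2)^2}.\tag{24}$$

Hence $\alpha=\liminf_t t\mu_t^2$ lies in $(0,\infty)$.

Now fix a large $k$, and define

$$\vartheta_i=\frac{i(i+1)}{b(b+1)},\qquad k_i=\lceil\vartheta_ik\rceil\qquad(0\le i\le b).$$

Let $A$ be the affine hull of $\bar q_{k_1},\dots,\bar q_{k_b}$. If necessary, enlarge it to dimension $b-1$ by adding coordinate directions in a fixed order. Then $A$ is $\mathcal F_k$-measurable and contains $\bar q_k$. Let $P$ and $Q$ be the projectors of Lemma 2, evaluated at $q$.

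Apply Lemma 2 to $\chi_k$. Since $\nabla\chi_k=0$ almost everywhere on $\{\chi_k=0\}$, its left side equals $\mathbb E[\operatorname{tr}(PH_k)\mid\mathcal F_k]$. Using $\operatorname{dist}(q,A)\le\|\bar q_k-q\|$ and Jensen's inequality, we obtain

$$\mathbb E\operatorname{tr}(PH_k)\ge(n-b)(n-b-1)/\mu_k^2.\tag{25}$$

On the other hand, with $W_k=\sum_{j<k}\xi_jg_jg_j^\top/d_j$, formula (20) gives

$$\operatorname{tr}(PH_k)=\operatorname{tr}(PH_0)+k-\sum_{j<k}\|Qg_j\|^2-(n-b-1)\sum_{j<k}\frac{\xi_j}{d_j}-\operatorname{tr}(QW_k).\tag{26}$$

The first term has expectation $O(1)$. Each $\xi_j/d_j$ is integrable by (24) and has mean zero. Although $Q$ depends on all the readings, the bound $|\operatorname{tr}(QW_k)|\le\sqrt b\,\|W_k\|_F$ holds pathwise. The increments of $W_k$ are orthogonal in $L^2$, so (24) gives

$$\mathbb E|\operatorname{tr}(QW_k)|\le\Big(b\sum_{j<k}\mathbb Ed_j^{-2}\Big)^{1/2}\le\frac{\sqrt b\,(I_0+k)}{n-2}.\tag{27}$$

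Each $\zeta_{k_i}$, $1\le i\le b$, lies in the range of $Q$. For $k_{i-1}\le j<k_i$, inequality (23) therefore gives $\mathbb E\|Qg_j\|^2\ge\mu_{k_i}^2/D_j$. By the definitions of $\alpha$ and $\kappa$,

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\|Qg_j\|^2\ge\frac{\alpha}{\kappa n^2}\sum_{i=1}^b\frac{\vartheta_i^2-\vartheta_{i-1}^2}{2\vartheta_i}\ge\frac{\alpha}{\kappa n^2}\,\frac{b-1}{b+1}.\tag{28}$$

The last step holds because the $i$-th summand equals $\frac{2i^2}{(i+1)b(b+1)}$, which is at least $\frac{2(i-1)}{b(b+1)}$.

Combine (25)–(28), divide by $k$, and let $k\to\infty$ along a subsequence on which $k\mu_k^2\to\alpha$. This yields

$$\frac{(n-b)(n-b-1)}{\alpha}+\frac{b-1}{b+1}\,\frac{\alpha}{\kappa n^2}\le1+\frac{\sqrt b}{n-2}.$$

The inequality $(x+y)^2\ge4xy$ eliminates $\alpha$ and proves ii.

iii. For $n\ge4$, take $b=\lfloor\sqrt n\rfloor$ in ii to get $\kappa_n\ge4-O(n^{-1/2})$. By (5), $\kappa_n\le\bar\kappa_n\le4(1+\delta)^2=4+O(n^{-1/2})$. ∎

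**Remark 3.** Suppose that only an estimate of $q$ is required, at a given time $k$. One survey centered at $p_0$, with $r=h\sqrt k$ and $m\sim k/(n+1)$, has mean-square error at most $(1+o(1))n^2\nu^2/k$ on $B$, by Lemma 1. The proof of (22) applies to any estimator, so this is optimal. Hence $\kappa_n$ is exactly the ratio between the optimal mean-square errors of docking and of localization.

**Remark 4.** The sequence $\bar\kappa_n$ is decreasing, with $\bar\kappa_2<6.51$ and $\bar\kappa_3<5.92$. In asymptotic root-mean-square distance, the proposed loop is thus within a factor $2.56$ of the minimax optimum in the plane, and within $2.44$ in space.

## V. CONCLUSION

For a static source and exact odometry, we have strengthened the boundedness theorem of [1] in two ways. Under the hypotheses of Theorem 1, the original loop converges at rate exactly $k^{-1/2}$. Under the noise of Assumption II.1, a modified least-square loop converges almost surely, with mean-square distance $O(n^2\nu^2/k)$. For Gaussian noise this order is optimal in every dimension $n\ge2$, and the constant is optimal as the dimension grows.

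We have not determined the exact value of $\kappa_n$ for a fixed $n$. Biased readings and noisy odometry are also outside our model, and the optimal rates in those settings are natural next questions.
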